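\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\taumix}{t_{\operatorname{mix}}}
\newcommand{\obm}{\hat\sigma^2_{\mathsf{OBM}}}
\newcommand{\clip}{\hat\sigma^2_{\mathsf{clip}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{A note on large deviations of the overlapped batch mean estimator: a phase transition at the square-root batch size}
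\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the exact exponential rate at which the overlapped batch mean (OBM) estimator concentrates around the asymptotic variance of a uniformly recurrent Markov chain. With $n$ observations and batch size $b_n$, the estimator satisfies a large deviation principle with speed $n/b_n$, and its rate function changes at $b_n\asymp\sqrt n$. For $b_n\gg\sqrt n$ it depends on the chain only through the asymptotic variance. For $b_n\ll\sqrt n$ it is affine beyond an explicit threshold, with a slope that can be of the order of the inverse mixing time. In the critical case it is given by a variational problem and is typically not convex. Under uniform geometric ergodicity alone, we show that clipping the batch means restores the universal rate at every batch size, and that the rate for the Studentized mean does not depend on the chain.
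\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $(Z_k)_{k\ge0}$ be a Markov chain on $(\mathsf Z,\mathcal Z)$ with kernel $\MK$, invariant law $\pi$ and initial law $\xi$. Fix a bounded measurable function $f$ with $\pi(f)=0$ and put $S_k=\sum_{\ell=1}^k f(Z_\ell)$. The OBM estimator \citep{meketon} of the asymptotic variance $\sigma^2=\lim_k k^{-1}\PE_\pi[S_k^2]$, with batch size $b=b_n$, is
\begin{equation}
\label{eq:obm}
\obm=\frac1{n-b+1}\sum_{t=0}^{n-b}(X_t-Y_n)^2,\qquad X_t=\frac{S_{t+b}-S_t}{\sqrt b},\qquad Y_n=\frac{\sqrt b\,S_n}{n}.
\end{equation}
\citet{mns} bound the moments of $\obm-\sigma^2$ in terms of the mixing time, using the decomposition of \citet{atchade}. For a fixed chain and a fixed deviation, their result gives a tail bound $\exp\{-c\min(b,n/b)^{1/4}\}$. An exponent of order $n/b$ can be extracted from the concentration inequalities of \citet{samson} and \citet{adamczak}; see also \citet{xiao} for tail bounds on related quadratic forms. The constants in all these bounds involve a measure of dependence. By contrast, the leading term $\frac43\sigma^4b/n$ of the variance of $\obm$ involves nothing but $\sigma^2$ \citep{flegal}.

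This note asks whether the tail of $\obm$ really depends on anything other than $\sigma^2$. The answer is decided by the batch size, and it changes at the widely used choice $b\asymp\sqrt n$ \citep{jones,flegal}. The estimator can be too large for two reasons. Either all batch means are inflated on the central limit scale, or a few of them are of order one, which we call a \emph{burst}. The first mechanism is Gaussian, while the cost of the second depends on the whole chain. A burst that lasts for one batch adds an amount of order $b^2/n$ to $\obm$. Bursts are therefore too large to matter if $b\gg\sqrt n$, and can be used in any amount if $b\ll\sqrt n$. Theorem~\ref{th:main} makes this precise and also covers the critical case.

\paragraph{Problem setting.} Throughout, $\sigma^2>0$, $b\to\infty$ and $m:=n/b\to\infty$; all limits may be taken along a subsequence. We write $F=\|f\|_\infty$ and $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$. Our standing assumption is uniform geometric ergodicity.

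\begin{assum}
\label{a:uge}
There is an integer $\taumix\ge1$ such that $\mathsf d_{\rm tv}(\MK^k(z,\cdot),\MK^k(z',\cdot))\le 4^{-\lfloor k/\taumix\rfloor}$ for all $z,z'$ and $k$.
\end{assum}

To bound the probability of a burst from below, and only for this purpose, we use the stronger condition of uniform recurrence. It holds for independent observations and for all irreducible aperiodic finite chains.

\begin{assum}
\label{a:rec}
There are $k_0\ge1$ and $C_0<\infty$ such that $C_0^{-1}\pi\le \MK^{k_0}(z,\cdot)\le C_0\pi$ for all $z$.
\end{assum}

The Gaussian mechanism is described by $\varphi(\omega)=4\sin^2(\omega/2)/\omega^2$ and the functions
\begin{equation}
\label{eq:G}
L(\lambda)=-\frac1{4\pi}\int_{\rset}\log\bigl(1-2\lambda\varphi(\omega)\bigr)\rmd\omega\quad(\lambda<1/2),\qquad G(x)=\sup_{\lambda<1/2}\{\lambda x-L(\lambda)\}.
\end{equation}
The derivative $L'(\lambda)=(2\pi)^{-1}\int\varphi/(1-2\lambda\varphi)$ is an increasing bijection from $(-\infty,1/2)$ onto $(0,\infty)$, and $L'(0)=1$. Hence $G$ is smooth and strictly convex on $(0,\infty)$, with $G(1)=0$ and $G'=(L')^{-1}<1/2$. Also $G(0)=\infty$.

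To describe bursts we set
\[
\Lambda(\theta)=\lim_{k\to\infty}\frac1k\log\sup_z\PE_z[e^{\theta S_k}],\qquad I(u)=\sup_\theta\{\theta u-\Lambda(\theta)\},\qquad \sigma_*^2=\sup_{\theta\ne0}\frac{2\Lambda(\theta)}{\theta^2}.
\]
The limit exists by submultiplicativity. It is convex and satisfies $0\le\Lambda(\theta)\le F|\theta|$. Lemma~\ref{lem:mgf} shows that $\sigma^2\le\sigma_*^2\le49\,\taumix F^2$. For a step function $h:\rset\to\rset$, always with finitely many steps and compact support, let $\sA h(s)=\int_s^{s+1}h$. The cost of a burst of size $r\ge0$ is
\begin{equation}
\label{eq:E}
\cE(r)=\inf\Bigl\{\int_\rset I(h(s))\,\rmd s\;:\;h\text{ is a step function and }\|\sA h\|_{L^2}^2=r\Bigr\}.
\end{equation}
Put $\cE_\kappa(y)=\kappa\,\cE(y/\kappa)$ for $0<\kappa<\infty$, and let $\cE_0(y)=y/(2\sigma_*^2)$ and $\cE_\infty(y)=y/(2\sigma^2)$. Our rate function is $J_\kappa(x)=G(x/\sigma^2)$ for $0\le x\le\sigma^2$, and
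\begin{equation}
\label{eq:J}
J_\kappa(x)=\min_{0\le y\le x-\sigma^2}\Bigl\{G\Bigl(\frac{x-y}{\sigma^2}\Bigr)+\cE_\kappa(y)\Bigr\},\qquad x\ge\sigma^2 .
\end{equation}
Finally, let $x_*=\sigma^2L'\bigl(\sigma^2/(2\sigma_*^2)\bigr)>\sigma^2$, with $x_*=\infty$ if $\sigma_*=\sigma$.

\begin{proposition}
\label{prop:rate}
Under A\ref{a:uge} the following statements hold.
\begin{enumerate}[(i)]
\item The function $\cE$ is nondecreasing, subadditive and Lipschitz, and $\cE_0\le\cE\le\cE_\infty$. The ratio $\cE(r)/r$ tends to $1/(2\sigma^2)$ as $r\to0$ and to $1/(2\sigma_*^2)$ as $r\to\infty$.
\item Each $J_\kappa$ is continuous on $(0,\infty)$, is nondecreasing on $[\sigma^2,\infty)$ and has compact level sets. Moreover $J_0\le J_\kappa\le J_\infty$, where
\[
J_\infty(x)=G(x/\sigma^2),\qquad
J_0(x)=\begin{cases}G(x/\sigma^2),&x\le x_*,\\ G(x_*/\sigma^2)+(x-x_*)/(2\sigma_*^2),&x>x_*.\end{cases}
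\]
\item Let $\sigma_*>\sigma$ and $0<\kappa<\infty$. Then $J_\kappa=J_\infty$ on $[0,x_*+\eps]$ for some $\eps>0$, while $J_\kappa(x)/x\to1/(2\sigma_*^2)$ as $x\to\infty$. In particular $J_\kappa$ is not convex, and it differs from both $J_0$ and $J_\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section~\ref{sec:proof_rate}.
\end{proof}

\section{Large deviations of the OBM estimator}
\label{sec:main}

We treat the estimator jointly with the sample mean.

\begin{theorem}
\label{th:main}
Suppose that A\ref{a:uge} holds and $b^2/n\to\kappa\in[0,\infty]$. For every initial law $\xi$, every closed set $\mathsf C$ and every open set $\mathsf O$ in $\rset\times[0,\infty)$,
\begin{align}
\limsup_{n\to\infty}\frac bn\log\PP_\xi\bigl((Y_n,\obm)\in\mathsf C\bigr)&\le-\inf_{(a,x)\in\mathsf C}\Bigl\{\frac{a^2}{2\sigma^2}+J_\kappa(x)\Bigr\},\label{eq:upper}\\
\liminf_{n\to\infty}\frac bn\log\PP_\xi\bigl((Y_n,\obm)\in\mathsf O\bigr)&\ge-\inf_{(a,x)\in\mathsf O}\Bigl\{\frac{a^2}{2\sigma^2}+J_\infty(x)\Bigr\}.\label{eq:lower}
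\end{align}
Under A\ref{a:rec}, the bound \eqref{eq:lower} holds with $J_\kappa$ in place of $J_\infty$. Thus, if A\ref{a:rec} holds or $\kappa=\infty$, we have a full large deviation principle, and
\[
\lim_{n\to\infty}\frac bn\log\PP_\xi(\obm\ge x)=-J_\kappa(x),\qquad x>\sigma^2 .
\]
\end{theorem}

Under A\ref{a:uge} alone the two bounds already agree for $x\le x_*$. Beyond $x_*$ an additional assumption is to be expected, since $\Lambda$ is affected by states that the chain may never visit.

The function $G$ is not new: it is the rate function of \citet{bryc} for the time average of $(B_{s+1}-B_s)^2$, with $B$ a Brownian motion. A similar competition between a Gaussian mechanism and a localized one, involving the same sub-Gaussian constant, is known for the largest eigenvalue of a Wigner matrix \citep{gh,agh}. To our knowledge, Theorem~\ref{th:main} and the transition at $\sqrt n$ are new even for independent observations. In that case $\sigma_*>\sigma$ as soon as $\pi(f^3)\ne0$.

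The mixing time does enter the exponent for small batches. Take an integer $N\ge2$, $\mathsf Z=\{-1,0,1\}$, $f(z)=z$, $\pi(1)=\pi(-1)=1/(4N-2)$ and $\MK(z,\cdot)=(1-1/N)\delta_z+\pi/N$. Then $\sigma^2=1$, and both assumptions hold, with $\taumix=2N$. Staying at $1$ shows that $I(1)\le-\log(1-1/N)\le1/(N-1)$, so $\sigma_*^2\ge(N-1)/2$. The rate of the event $\{\obm\ge2\}$ is therefore at most $1/(N-1)$ if $b\ll\sqrt n$, and equals the absolute constant $G(2)$ if $b\gg\sqrt n$.

We add a formal observation, which is not used below. In terms of $\theta=I'(h)$, the Euler--Lagrange equation of \eqref{eq:E} gives
\[
\theta''(s)=c\,\{\Lambda'(\theta(s+1))-2\Lambda'(\theta(s))+\Lambda'(\theta(s-1))\}.
\]
This is the solitary wave equation of the Fermi--Pasta--Ulam lattice with potential $\Lambda$; see \citet{fw}.

The next result shows that bursts can be removed without any knowledge of the chain. Fix a sequence $c_n\to\infty$ with $c_n^2/b\to0$, for example $c_n=b^{1/4}$, and put
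\[
\clip=\frac1{n-b+1}\sum_{t=0}^{n-b}\min\{(X_t-Y_n)^2,c_n^2\}.
\]

\begin{theorem}
\label{th:clip}
Suppose that A\ref{a:uge} holds.
\begin{enumerate}[(i)]
\item Whatever the behaviour of $b^2/n$, the pair $(Y_n,\clip)$ satisfies the large deviation principle with speed $n/b$ and rate function $a^2/(2\sigma^2)+G(x/\sigma^2)$.
\item If A\ref{a:rec} holds, $b^2/n\to0$ and $x>x_*$, then $(\clip,\obm)\to(x_*,x)$ in probability under $\PP_\xi(\,\cdot\mid\obm\ge x)$.
\end{enumerate}
\end{theorem}

The fraction of clipped batches is at most $\clip/c_n^2$. So in (ii) the whole excess $x-x_*$ is carried by a vanishing fraction of the batches.

The proofs rest on three lemmas, which are established in Section~\ref{sec:postponed}. By scaling, \emph{we take $\sigma=1$ in these lemmas and in all proofs of Sections~\ref{sec:main} and~\ref{sec:postponed}}. We write $\lambda_*=1/(2\sigma_*^2)\le1/2$. For a fixed $a\in\rset$ and $k\ge b$ let
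\[
H_k=\frac{S_k}{\sqrt b},\qquad Q_k=\frac1b\sum_{t=0}^{k-b}(X_t-a)^2,\qquad \tilde Q_k=\frac1b\sum_{t=0}^{k-b}\min\{(X_t-a)^2,c_n^2\},
\]
and introduce the event
\[
\Omega_n(a,x,\eps)=\{|H_n/m-a|\le\eps,\ |Q_n/m-x|\le\eps\}.
\]
For an integer $T\ge2$ and $w\in C[0,T]$ let
\[
\sQ_T(w)=\int_0^{T-1}(w(s+1)-w(s))^2\rmd s,\qquad L_T(\mu)=T^{-1}\log\PE[e^{\mu\sQ_T(B)}].
\]
We recall in Section~\ref{sec:gauss} that $L_T\to L$ and $L_T'\to L'$ locally uniformly on $(-\infty,1/2)$.

\begin{lemma}
\label{lem:segment}
Suppose that A\ref{a:uge} holds and fix $\mu_1<1/2$. There is $\delta>0$ with the following property. Let $T\ge2$, $\mu\le\mu_1$ and $\lambda<\lambda_*$, and let $\Xi_k$ be one of the variables
\[
\text{\rm(a)}\ \ \exp\{aH_k+\mu\tilde Q_k+\lambda(Q_k-\tilde Q_k)\},\qquad
\text{\rm(b)}\ \ \exp\{aH_k+\mu Q_k\}\,\ind\{Q_k\le\delta b\}.
\]
Then, as $n\to\infty$, $\PE_z[\Xi_k]$ is bounded uniformly in $z$ and $k\in[Tb,2Tb]$, and
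\[
\sup_z\PE_z[\Xi_{Tb}]\to\exp\{T(a^2/2+L_T(\mu))\}.
\]
\end{lemma}

\begin{lemma}
\label{lem:burst}
(i) Under A\ref{a:uge}, for all $T\ge2$ and $r\ge0$,
\[
\limsup_{n\to\infty} b^{-1}\log\sup_z\PP_z(Q_{2Tb}\ge rb)\le-\cE(r).
\]
(ii) Under A\ref{a:rec}, for every step function $h$ supported in $[0,R]$ and every $\eta>0$,
\[
\liminf_{n\to\infty} b^{-1}\log\inf_z\PP_z\Bigl(\max_{k\le Rb}\Bigl|\frac{S_k}b-\int_0^{k/b}h\Bigr|\le\eta\Bigr)\ge-\int I(h).
\]
\end{lemma}

\begin{lemma}
\label{lem:bulk}
Let $\Gamma_n(R)$ be the event that $|S_k-S_\ell|\le R\sqrt b$ for all $k,\ell\le n$ with $|k-\ell|\le b$. Under A\ref{a:uge}, for all $a\in\rset$, $x>0$ and $\eps>0$ there is $R<\infty$ such that
\[
\liminf_{n\to\infty} m^{-1}\log\inf_z\PP_z\bigl(\Omega_n(a,x,\eps)\cap\Gamma_n(R)\bigr)\ge-a^2/2-G(x)-\eps .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: reduction to local estimates.} We have $Y_n=H_n/m$, and the triangle inequality in $\rset^{n-b+1}$ gives
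\begin{equation}
\label{eq:centering}
\Bigl|\bigl(\obm\bigr)^{1/2}-\Bigl(\frac{b\,Q_n}{n-b+1}\Bigr)^{1/2}\Bigr|\le|Y_n-a| .
\end{equation}
By Lemma~\ref{lem:mgf}(ii), $\PP_\xi(|Y_n|\ge u)\le Ce^{-cmu^2}$. For $a=0$ and $0<\lambda<\lambda_*$, the same lemma and Lemma~\ref{lem:jensen} give $\PE_\xi[e^{\lambda Q_n}]\le C^m$. With \eqref{eq:centering}, this yields constants $c,C>0$ such that, for large $n$,
\begin{equation}
\label{eq:tight}
\PP_\xi(Y_n^2+\obm\ge u)\le e^{m(C-cu)},\qquad u\ge0 .
\end{equation}
So the pair is exponentially tight, and it suffices to estimate the probabilities of small neighbourhoods of each point $(a,x)$. By \eqref{eq:centering}, these may be replaced by the events $\Omega_n=\Omega_n(a,x,\eps)$ with $\eps\downarrow0$. We take $\eps\le1$.

\emph{Step 2: cutting the trajectory.} Fix $T\ge2$. For an offset $v\in\{0,\dots,T-1\}$, cut the trajectory at the times $ib\in[Tb,n-Tb]$ with $i\equiv v \pmod T$. This gives $m/T+O(1)$ segments. The first and the last have lengths in $[Tb,2Tb]$, and all others have length $Tb$. Let $H^{(j)},Q^{(j)},\Xi^{(j)}$ be the variables $H,Q,\Xi$ computed from the $j$-th segment. Then $\sum_jH^{(j)}=H_n$, and $Q_n-\sum_jQ^{(j)}$ is the contribution of the batches that are cut. A given batch is cut for at most one offset. Hence, on $\Omega_n$, some offset satisfies
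\begin{equation}
\label{eq:offset}
0\le Q_n-\sum_jQ^{(j)}\le\frac{Q_n}T,\qquad\text{so that}\qquad\Bigl|\frac1m\sum_jQ^{(j)}-x\Bigr|\le\eps':=\eps+\frac{x+1}T .
\end{equation}
At the price of a factor $T$ in the upper bounds, we fix the offset and assume \eqref{eq:offset}.

\emph{Step 3: upper bound for $\kappa=0$ or $x\le1$.} Use Lemma~\ref{lem:segment}(a) with $\mu=\lambda<\lambda_*$. On our event,
\[
\prod_j\Xi^{(j)}\ge\exp\bigl\{m\bigl(a^2+\lambda x-(|a|+|\lambda|)\eps'\bigr)\bigr\}.
\]
By the Markov property, the mean of the product is at most $\exp\{m(a^2/2+L_T(\lambda)+o(1))\}$. Therefore
\[
\limsup_n m^{-1}\log\PP_\xi(\Omega_n)\le-a^2/2-\lambda x+L_T(\lambda)+(|a|+|\lambda|)\eps' .
\]
Let $\eps\to0$ and $T\to\infty$, and optimize over $\lambda$. Since $\sup_{\lambda<\lambda_*}\{\lambda x-L(\lambda)\}=J_0(x)$, we get the local upper bound with rate $a^2/2+J_0(x)$. This is the required rate if $\kappa=0$ or $x\le1$.

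\emph{Step 4: upper bound for $\kappa>0$ and $x>1$.} Take $\mu_1=G'(x)$ and the corresponding $\delta$ from Lemma~\ref{lem:segment}. Call a segment large if $Q^{(j)}>\delta b$. On $\Omega_n$ there are at most $(x+1)m/(\delta b)$ large segments, and $b/m\to\kappa$. If $\kappa=\infty$, there are none for large $n$. The computation of Step~3, with Lemma~\ref{lem:segment}(b) and $\mu=\mu_1$, then gives the rate $a^2/2+G(x)$.

Let $0<\kappa<\infty$, so that the number of large segments is bounded by a constant $K$. Fix $\eta>0$. Record the set $\mathcal L$ of large segments and the numbers $r_j=\eta\lfloor Q^{(j)}/(\eta b)\rfloor$, $j\in\mathcal L$. The $r_j$ lie in a fixed finite set, so there are $O(m^K)=e^{o(m)}$ possible records. Fix one of them and put
\[
y=\kappa\sum_{j\in\mathcal L}r_j,\qquad x'=\max(x-y,1),\qquad \mu=G'(x')\in[0,\mu_1].
\]
Only finitely many values of $\mu$ occur, and $\mu(x-y)=\mu x'$ because $G'(1)=0$. By \eqref{eq:offset},
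\[
\sum_{j\notin\mathcal L}Q^{(j)}\ge m\bigl(x-y-\eps'-\kappa K\eta-o(1)\bigr).
\]
The large segments contribute $O(\sqrt b)=o(m)$ to $H_n$. Thus, with $\Xi$ as in Lemma~\ref{lem:segment}(b) and $\eps''=(|a|+1)\eps'+\kappa K\eta$, we have on our event
\[
\prod_{j\notin\mathcal L}\Xi^{(j)}\prod_{j\in\mathcal L}\ind\{Q^{(j)}\ge r_jb\}\ge\exp\{m(a^2+\mu x'-\eps''-o(1))\}.
\]
Since $Q_k$ is nondecreasing in $k$, Lemma~\ref{lem:burst}(i) applies to every segment. Together with Lemma~\ref{lem:segment} and the Markov property, it bounds the mean of the left-hand side by
\[
\exp\Bigl\{m\Bigl(a^2/2+L_T(\mu)-\kappa\sum_{j\in\mathcal L}\cE(r_j)+o(1)\Bigr)\Bigr\},
\]
uniformly over the records. By Proposition~\ref{prop:rate}(i), $\kappa\sum_j\cE(r_j)\ge\cE_\kappa(y)\ge\cE_\kappa(x-x')$. Also $\mu x'-L(\mu)=G(x')$. Summing over the records and using \eqref{eq:J}, we obtain
\[
\limsup_n m^{-1}\log\PP_\xi(\Omega_n)\le-a^2/2-J_\kappa(x)+\eps''+\sup_{[0,\mu_1]}|L_T-L| .
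\]
Letting $\eta,\eps\to0$ and then $T\to\infty$ finishes the proof of \eqref{eq:upper}.

\emph{Step 5: lower bounds.} Lemma~\ref{lem:bulk} gives \eqref{eq:lower}. Now let A\ref{a:rec} hold, let $\kappa<\infty$, and write $x=x'+y$ with $x'\ge1$ and $y>0$. Choose a step function $h$ such that, with $r=\|\sA h\|_{L^2}^2$,
\[
\frac yr\int I(h)\le\cE_\kappa(y)+\eps .
\]
For $\kappa>0$ we do this with $r=y/\kappa$. For $\kappa=0$ it is possible with $r$ large, by Proposition~\ref{prop:rate}(i). Translate $h$ so that its support lies in $[1,R_0-1]$ for an integer $R_0$. Put $N_n=1$ if $\kappa>0$, and $N_n=\lfloor ym/(rb)\rfloor$ if $\kappa=0$. In both cases $N_nb/m\to y/r$, so that $n_0:=N_nR_0b=O(m)=o(n)$.

We require the event of Lemma~\ref{lem:burst}(ii) on each of the first $N_n$ stretches of length $R_0b$. On the remaining $n-n_0$ steps we require the event of Lemma~\ref{lem:bulk} for $(a,x',\eps)$. By the Markov property, all of this has probability at least
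\[
\exp\{-m(a^2/2+G(x')+\cE_\kappa(y)+2\eps+o(1))\}.
\]
Let $\bar h$ be the concatenation of the $N_n$ copies of $h$. Their images under $\sA$ have disjoint supports. For $t<n_0$ we have $|X_t/\sqrt b-\sA\bar h(t/b)|\le3\eta+R/\sqrt b$, where the last term accounts for the batches that straddle $n_0$. Hence the batches with $t<n_0$ contribute
\[
N_nb\,\bigl(r+O(\eta)+o(1)\bigr)=m\bigl(y+O(\eta)+o(1)\bigr)
\]
to $Q_n$. Moreover $|S_{n_0}|/\sqrt b=O(m/\sqrt b)=o(m)$. For small $\eta$ and large $n$, our event is therefore contained in $\Omega_n(a,x,2\eps)$. Letting $\eps\to0$ and optimizing over $y$ gives the lower bound with $J_\kappa$; the case $y=0$ is \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clip}]
The map $u\mapsto\min(|u|,c_n)$ is $1$-Lipschitz, so \eqref{eq:centering} holds for $\clip$ and $\tilde Q_n$. Exponential tightness follows from $\clip\le\obm$.

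(i) Repeat Steps 2 and 3 with $\tilde Q$ in place of $Q$, using Lemma~\ref{lem:segment}(a) with $\lambda=0$ and an arbitrary $\mu<1/2$. This gives the upper bound. The lower bound follows from Lemma~\ref{lem:bulk}, because $\tilde Q_n=Q_n$ on $\Gamma_n(R)$ once $c_n\ge R+|a|$.

(ii) Cutting removes no more from $\tilde Q_n$ than from $Q_n$. So Steps 2 and 3, with arbitrary $\mu<1/2$ and $\lambda<\lambda_*$, give a large deviation upper bound for $(Y_n,\clip,\obm)$ with rate function
\[
a^2/2+G(x_1)+\lambda_*(x_2-x_1),\qquad 0\le x_1\le x_2 .
\]
This function has compact level sets. On $\{x_2\ge x\}$ its only minimizer is $(0,x_*,x)$, with value $J_0(x)$. The claim follows, since $\PP_\xi(\obm\ge x)=e^{-mJ_0(x)+o(m)}$ by Theorem~\ref{th:main}.
\end{proof}

We draw two consequences. The first gives the exact limit of the moments studied by \citet{mns} when their order is comparable to $n/b$.

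\begin{corollary}
In the setting of Theorem~\ref{th:main}, suppose that A\ref{a:rec} holds or $\kappa=\infty$. If $p=p_n$ satisfies $pb/n\to\beta\in(0,\infty)$, then
\[
\PE_\xi^{1/p}\bigl[|\obm-\sigma^2|^p\bigr]\to\max_{x>0}|x-\sigma^2|\,e^{-J_\kappa(x)/\beta}.
\]
As $\beta\to\infty$, this limit is equivalent to $2\beta\sigma_*^2/e$ if $\kappa<\infty$, and to $2\beta\sigma^2/e$ if $\kappa=\infty$.
\end{corollary}
\begin{proof}
Norms are monotone in $p$ and the right-hand side is continuous in $\beta$, so we may take $p=\beta m$. Apply Varadhan's lemma \citep[Theorem~4.3.1]{dz} to the continuous function $\beta\log\max(|x-1|,\eps)$, whose tail condition follows from \eqref{eq:tight}. Then let $\eps\to0$. The last claim follows from the limit of $J_\kappa(x)/x$.
\end{proof}

The second consequence is that bursts do not affect the exponential rate of non-coverage of a confidence interval. For sums normalized by disjoint blocks, relative error bounds in the smaller range of moderate deviations were obtained by \citet{chen}.

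\begin{corollary}
Under A\ref{a:uge} alone, and whatever the behaviour of $b^2/n$, for every $u>0$,
\[
\lim_{n\to\infty}\frac bn\log\PP_\xi\Bigl(\frac{S_n}{\sqrt n}\ge u\sqrt{\frac nb}\;\hat\sigma_{\mathsf{OBM}}\Bigr)=-\frac1{4\pi}\int_\rset\log\bigl(1+u^2\varphi(\omega)\bigr)\rmd\omega .
\]
\end{corollary}
\begin{proof}
Passing to subsequences, we may assume that $\kappa$ exists. The event is $\{Y_n\ge u\hat\sigma_{\mathsf{OBM}}\}$. The infimum of $a^2/2+J_\kappa(x)$ over $\{a\ge u\sqrt x\}$, and over $\{a>u\sqrt x\}$, equals $\inf_x\{u^2x/2+J_\kappa(x)\}$. Values $x>1$ do worse than $x=1$, and $J_\kappa=G$ on $[0,1]$. So for every $\kappa$ the infimum equals $\inf_x\{u^2x/2+G(x)\}=-L(-u^2/2)$, and \eqref{eq:upper} and \eqref{eq:lower} match.
\end{proof}

\section{Postponed proofs}
\label{sec:postponed}

\subsection{Proof of Proposition~\ref{prop:rate}}
\label{sec:proof_rate}

The function $\Lambda$ is finite and convex, and $\Lambda(\theta)\sim\theta^2/2$ at $0$ by Lemma~\ref{lem:mgf}. Convex duality gives $I(0)=0$, $I(u)\sim u^2/2$ at $0$, and $\inf_{u\ne0}I(u)/u^2=\lambda_*$.

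(i) Monotonicity follows from $I(cu)\le cI(u)$ for $c\in[0,1]$. Subadditivity follows by placing two profiles far apart. Since $\|\sA h\|_{L^2}\le\|h\|_{L^2}$, we have $\cE(r)\ge\lambda_*r$. The profile $h=u\ind_{[0,1+r/u^2]}$ satisfies $\|\sA h\|_{L^2}^2\ge r$, whence
\[
\cE(r)\le I(u)\,(1+r/u^2),\qquad u\ne0 .
\]
Letting $u\to0$ gives $\cE(r)\le r/2$, so $\cE$ is Lipschitz by monotonicity and subadditivity. Letting $r\to\infty$ and then optimizing over $u$ gives $\cE(r)/r\to\lambda_*$.

For the limit at $0$, it is enough to consider profiles with $\|\sA h\|_{L^2}^2=r$ and $\int I(h)\le r$. Jensen's inequality gives $\lambda_*(\sA h(s))^2\le I(\sA h(s))\le r$, so $\sA h$ is uniformly small as $r\to0$. It also gives $\int I(h)\ge\int I(\sA h)\ge(1/2-o(1))r$.

(ii) The function $G'$ is increasing and smaller than $1/2$, and $G'(x_*)=\lambda_*$ when $x_*<\infty$. This gives the formulas for $J_\infty$ and $J_0$. The other claims follow from (i) and \eqref{eq:J}.

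(iii) The limit of $J_\kappa(x)/x$ follows from $J_0(x)\le J_\kappa(x)\le\cE_\kappa(x-1)$. Fix $\lambda'\in(\lambda_*,1/2)$ and choose $y_0>0$ such that $\cE_\kappa(y)\ge\lambda'y$ on $[0,y_0]$. For $x$ near $x_*$ we have $G'(x)\le\lambda'$, and hence $G(x-y)+\cE_\kappa(y)\ge G(x)$ for $y\le y_0$. For admissible $y\ge y_0$, the inequality $G(x-y)+\lambda_*y>G(x)$ holds at $x=x_*$ by strict convexity, and near $x_*$ by compactness. Thus $J_\kappa=G$ near $x_*$. Just to the right of $x_*$ the slope of $J_\kappa$ exceeds its slope $\lambda_*$ at infinity, so $J_\kappa$ is not convex. \qed

\subsection{The Brownian functional}
\label{sec:gauss}

The following facts are classical \citep[see][]{bryc}, and we recall the argument. The operator $\sA:L^2[0,T]\to L^2[0,T-1]$ has norm at most $1$. Let $(e_i)$ be an orthonormal eigenbasis of $\sA^*\sA$, with eigenvalues $\alpha_i\in[0,1]$, and put $\zeta_i=\int e_i\,\rmd B$. Then $\sQ_T(B)=\sum_i\alpha_i\zeta_i^2$, so
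\[
L_T(\mu)=-\frac1{2T}\sum_i\log(1-2\mu\alpha_i),\qquad\mu<1/2 .
\]
The kernel of $\sA\sA^*$ is $\Delta(s-s')$, where $\Delta(s)=(1-|s|)_+$ has compact support and Fourier transform $\varphi$. Hence $T^{-1}\sum_i\alpha_i^k\to\Delta^{*k}(0)=(2\pi)^{-1}\int\varphi^k$ for every $k\ge1$. Approximating $\alpha^{-1}\log(1-2\mu\alpha)$ by polynomials on $[0,1]$ gives $L_T(\mu)\to L(\mu)$. By convexity, $L_T$ and $L_T'$ converge locally uniformly.

Under the probability proportional to $e^{\mu\sQ_T(B)}\rmd\PP$, the $\zeta_i$ are independent centered Gaussian variables with variances $(1-2\mu\alpha_i)^{-1}\le C_\mu:=(1-2\mu_+)^{-1}$. Writing $\PE^\mu$ for the corresponding expectation, we get
\begin{equation}
\label{eq:tilt}
\PE^\mu[B_T]=0,\qquad\PE^\mu[\sQ_T(B)]=TL_T'(\mu),\qquad\PE^\mu[(B_s-B_{s'})^2]\le C_\mu|s-s'| .
\end{equation}
Below we write $w^a(s)=w(s)-as$.

\subsection{Proof of Lemma~\ref{lem:segment}}

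Choose $\lambda'\in(\lambda_+,\lambda_*)$ and $\mu'<1/2$ larger than $\max(\mu_1,\lambda,0)$; in case (b) we set $\lambda=0$. Choose $q>1$ with $q\mu'<1/2$ and $q\lambda'<\lambda_*$. By Lemma~\ref{lem:mgf}(ii) there is $\gamma\in(0,F]$ such that the function
\[
\psi(x)=\mu'x^2\,\ind\{|x|\le\gamma\sqrt b\}+\lambda'x^2\,\ind\{|x|>\gamma\sqrt b\}
\]
satisfies $\sup_{b,z}\PE_z[e^{q\psi(X_0)}]<\infty$. We claim that, for large $n$ and all $k\in[Tb,2Tb]$,
\begin{equation}
\label{eq:dom}
\Xi_k\le C\exp\Bigl\{aH_k+\frac1b\sum_{t=0}^{k-b}\psi(X_t)\Bigr\},
\end{equation}
with $C$ independent of $n$ and $k$.

In case (a), a batch with $X_t=x$ enters the exponent through
\[
\mu\min\{(x-a)^2,c_n^2\}+\lambda\bigl((x-a)^2-c_n^2\bigr)_+ .
\]
This is always at most $\max(\mu,\lambda)(x-a)^2\le\mu'x^2+O(1)$. It is also at most $\lambda(x-a)^2+|\mu-\lambda|c_n^2$, which is below $\lambda'x^2$ for $|x|>\gamma\sqrt b$ and large $n$, since $c_n^2=o(b)$.

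In case (b), note that $|X_{t+1}-X_t|\le2F/\sqrt b$. If some $|X_t|$ exceeds $\gamma\sqrt b$ and $n$ is large, then at least $\gamma b/(8F)$ indices $t'\in[0,k-b]$ satisfy $|X_{t'}-a|\ge\gamma\sqrt b/2$. This forces $Q_k\ge\gamma^3b/(32F)$. So with $\delta=\gamma^3/(33F)$ we have $\max_t|X_t|\le\gamma\sqrt b$ whenever $\Xi_k\ne0$, and \eqref{eq:dom} follows.

By Lemma~\ref{lem:mgf}(i), each moment of $e^{aH_k}$ is bounded. Hence \eqref{eq:dom}, Lemma~\ref{lem:jensen} and H\"older's inequality show that $\Xi_k$ is bounded in $L^{q'}(\PP_z)$ for $1<q'<q$, uniformly in $z$ and $k$. This gives the first assertion and uniform integrability.

Take any sequence of starting points. By Lemma~\ref{lem:fclt}, $\max_{t\le(T-1)b}|X_t|$ is tight, so the clipping and the indicator are inactive with probability tending to one. Moreover, $Q_{Tb}$ is a Riemann sum of the rescaled path. Thus $\Xi_{Tb}$ converges in law to $\exp\{aB_T+\mu\sQ_T(B^a)\}$. By the Cameron--Martin formula, the mean of this limit is $\exp\{T(a^2/2+L_T(\mu))\}$. \qed

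\subsection{Proof of Lemma~\ref{lem:burst}}

(i) Fix an integer $N$ and split $\{1,\dots,2Tb\}$ into $2TN$ cells at the points $\lfloor ib/N\rfloor$. Write $[-F,F]$ as a finite union of closed intervals of length at most $1/N$. Assign one of these intervals, $U_i$, to each cell, and consider the event that the mean of $f(Z_\ell)$ over the $i$-th cell lies in $U_i$ for every $i$. These events cover the sample space, and their number does not depend on $n$.

Let $h$ be equal on $((i-1)/N,i/N]$ to a minimizer of $I$ over $U_i$, and to zero outside $(0,2T]$. By Lemma~\ref{lem:cramer}(i) and the Markov property, $b^{-1}$ times the logarithm of the probability of the event has upper limit at most $-\int I(h)$, uniformly in $z$.

A batch consists of at most $N$ full cells and two partial ones. So on this event, for large $n$, we have $|X_t/\sqrt b-\sA h(t/b)|\le C/N$ for all $t\le(2T-1)b$, and consequently
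\[
Q_{2Tb}/b\le\|\sA h\|_{L^2}^2+C'T/N .
\]
Here $C$ and $C'$ depend only on $F$. If the event meets $\{Q_{2Tb}\ge rb\}$, it follows that $\int I(h)\ge\cE((r-C'T/N)_+)$. Sum over these events, let $N\to\infty$, and use the continuity of $\cE$.

(ii) We may assume $\int I(h)<\infty$, so that $|h|\le F$. Partition $[0,R]$ into intervals of length at most $\eta/(8F)$ on which $h$ is constant. Require the mean of $f(Z_\ell)$ over each corresponding cell to be within $\eta/(4R)$ of the value of $h$. For large $n$ this implies the event in the statement. Lemma~\ref{lem:cramer}(ii) and the Markov property give the bound. \qed

\subsection{Proof of Lemma~\ref{lem:bulk}}

We use a change of measure, segment by segment. Put $\mu=G'(x)$. Let $\nu$ be the law on $C[0,T]$ whose density with respect to Wiener measure is
\[
\rho(w)=\exp\{aw(T)-a^2T/2+\mu\sQ_T(w^a)-TL_T(\mu)\}.
\]
Under $\nu$, the path $w^a$ has the tilted law of Section~\ref{sec:gauss}. Define
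\[
\sD(w)=\int_0^1\bigl\{w(s)^2+(w(T)-w(T-s))^2\bigr\}\rmd s,\qquad
\Psi(w)=\frac1T\bigl(w(T),\,\sQ_T(w^a),\,\sD(w^a),\,\log\rho(w)\bigr).
\]
By \eqref{eq:tilt}, $\nu(\Psi)\to\Psi_\infty:=(a,\,x,\,0,\,a^2/2+G(x))$ as $T\to\infty$. Fix $T\ge10/\eps$ such that $\|\nu(\Psi)-\Psi_\infty\|_\infty<\eps/10$.

Next let $\chi(w)=\min\{1,(R'-\|w\|_\infty)_+\}$ and $\nu'=\chi\nu/\nu(\chi)$. By dominated convergence we can fix $R'$ so that $\nu(\chi)>1/2$ and $\|\nu'(\Psi)-\Psi_\infty\|_\infty<\eps/10$. The functions $\chi\rho$ and $\chi\rho\Psi$ are bounded and continuous.

Let $N=\lceil m/T\rceil$. With $W_b$ as in Lemma~\ref{lem:fclt}, put $w_j(s)=W_b((j-1)T+s)-W_b((j-1)T)$ for $s\in[0,T]$ and $1\le j\le N$. Define a probability $\PP_z'$ by
\[
\frac{\rmd\PP'_z}{\rmd\PP_z}=\prod_{j=1}^N\frac{(\chi\rho)(w_j)}{\PE_z[(\chi\rho)(w_j)\mid\mathcal F_{(j-1)Tb}]} .
\]
By Lemma~\ref{lem:fclt}, the denominators converge uniformly to $\nu(\chi)$. Likewise, the conditional means of $\Psi(w_j)$ given $\mathcal F_{(j-1)Tb}$ under $\PP'_z$ converge uniformly to $\nu'(\Psi)$. Under $\PP_z'$ we have $\|w_j\|_\infty\le R'$ for all $j$. So $\Gamma_n(3R')$ holds and the $\Psi(w_j)$ are bounded. Chebyshev's inequality for martingale differences now shows that the event
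\[
\Omega_n'=\Bigl\{\max_j\|w_j\|_\infty\le R',\quad\Bigl\|\frac1N\sum_{j=1}^N\Psi(w_j)-\Psi_\infty\Bigr\|_\infty\le\frac\eps5\Bigr\}
\]
has $\PP_z'$-probability tending to one, uniformly in $z$.

On $\Omega_n'$ we have $H_n=\sum_jw_j(T)+O(1)$, and $Q_n$ differs from $\int_0^{NT-1}(W_b(s+1)-W_b(s)-a)^2\rmd s$ by $O(1+m/\sqrt b)$. Apply $(u+v)^2\le2u^2+2v^2$ to the increments that straddle two segments. This gives
\[
\Bigl|Q_n-\sum_j\sQ_T(w_j^a)\Bigr|\le2\sum_j\sD(w_j^a)+o(m).
\]
Hence $\Omega_n'\subset\Omega_n(a,x,\eps)\cap\Gamma_n(3R')$ for large $n$. On $\Omega_n'$ we also have, for large $n$,
\[
\log\frac{\rmd\PP_z'}{\rmd\PP_z}\le\sum_j\log\rho(w_j)+N\log2\le m\bigl(a^2/2+G(x)+\eps\bigr).
\]
Thus $\PP_z(\Omega_n')\ge\PP_z'(\Omega_n')\exp\{-m(a^2/2+G(x)+\eps)\}$, as required. \qed

\section{Probability inequalities}
\label{sec:prob}

Here we collect the estimates on partial sums used above. The arguments are standard. We include them because we need uniformity in the starting point.

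Under A\ref{a:uge}, the function $g=\sum_{k\ge0}\MK^kf$ solves the Poisson equation $g-\MK g=f$ and satisfies $\|g\|_\infty\le\frac83\taumix F$. Therefore
\begin{equation}
\label{eq:mart}
S_k=M_k+\MK g(Z_0)-\MK g(Z_k),\qquad M_k=\sum_{\ell=1}^k\{g(Z_\ell)-\MK g(Z_{\ell-1})\}.
\end{equation}
The martingale $M$ has bounded increments. Their conditional variances are $\hat g(Z_{\ell-1})$, where $\hat g=\MK g^2-(\MK g)^2$ is bounded and $\pi(\hat g)=\sigma^2$.

\begin{lemma}
\label{lem:mgf}
Suppose that A\ref{a:uge} holds.
\begin{enumerate}[(i)]
\item If $0<\tau_-<\sigma<\tau$, there are $\theta_0,C>0$ such that, for all $z$, $k$ and $|\theta|\le\theta_0$,
\[
C^{-1}e^{k\tau_-^2\theta^2/2}\le\PE_z[e^{\theta S_k}]\le Ce^{k\tau^2\theta^2/2}.
\]
In particular $\Lambda(\theta)\sim\sigma^2\theta^2/2$ as $\theta\to0$. Moreover $\sigma^2\le\sigma_*^2\le49\,\taumix F^2$.
\item If $\tau>\sigma$, there are $\gamma,C>0$ such that $\PP_z(|S_k|\ge u\sqrt k)\le Ce^{-u^2/(2\tau^2)}$ for all $z$, $k\ge1$ and $0\le u\le\gamma\sqrt k$. If $\tau>\sigma_*$, such a bound holds for all $u\ge0$.
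\end{enumerate}
\end{lemma}
\begin{proof}
(i) By A\ref{a:uge}, $\PE_z[M_N^2]=\sum_{\ell<N}\MK^\ell\hat g(z)=N\sigma^2+O(1)$ uniformly in $z$. Fix $N$ such that this lies in $[N\tau_-^2+1,N\tau^2-1]$. Since $M_N$ is bounded and centered, $\log\PE_z[e^{\theta M_N}]=\theta^2\PE_z[M_N^2]/2+O(|\theta|^3)$ uniformly in $z$. For small $\theta$ this lies between $N\tau_-^2\theta^2/2$ and $N\tau^2\theta^2/2$. Iterate with the Markov property and use \eqref{eq:mart}.

For the upper bound on $\sigma_*$, note that \eqref{eq:mart} gives $|M_{\taumix}|\le7\taumix F$. Hoeffding's lemma on blocks of length $\taumix$ then yields $\Lambda(\theta)\le49\,\taumix F^2\theta^2/2$.

(ii) The first claim is Chernoff's bound with $\theta=\pm u/(\tau^2\sqrt k)$. For the second, only $u\le F\sqrt k$ matters, that is, $|\theta|\le F/\tau^2$. The functions $k^{-1}\log\sup_z\PE_z[e^{\theta S_k}]$ are $F$-Lipschitz, so they converge to $\Lambda$ locally uniformly. For large $k$ they are thus at most $\tau^2\theta^2/2$ on $\{\theta_0\le|\theta|\le F/\tau^2\}$. The finitely many remaining $k$ are absorbed in $C$.
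\end{proof}

The next inequality treats overlapping batches as an average of families of disjoint ones. The device is due to \citet[Section~5]{hoeffding}.

\begin{lemma}
\label{lem:jensen}
For every measurable $\psi\ge0$ and $k\ge b$,
\[
\sup_z\PE_z\Bigl[\exp\Bigl\{\frac1b\sum_{t=0}^{k-b}\psi(X_t)\Bigr\}\Bigr]\le\Bigl(\sup_z\PE_z[e^{\psi(X_0)}]\Bigr)^{k/b}.
\]
\end{lemma}
\begin{proof}
By convexity, the exponential is at most $b^{-1}\sum_{r=0}^{b-1}\exp\{\sum_{t\equiv r\ (\mathrm{mod}\ b)}\psi(X_t)\}$. Each inner sum involves at most $k/b$ disjoint batches, so the Markov property gives the bound.
\end{proof}

\begin{lemma}
\label{lem:fclt}
Let $W_b$ be the piecewise linear path with $W_b(k/b)=S_k/\sqrt b$. Under A\ref{a:uge}, for every bounded continuous $\Phi:C[0,T]\to\rset$, we have $\sup_z|\PE_z[\Phi(W_b)]-\PE[\Phi(\sigma B)]|\to0$ as $b\to\infty$.
\end{lemma}
\begin{proof}
It suffices to prove weak convergence under $\PP_{z_b}$ for an arbitrary sequence $(z_b)$. The increments of $M/\sqrt b$ tend to zero uniformly. By A\ref{a:uge}, $b^{-1}\sum_{\ell\le sb}\hat g(Z_{\ell-1})\to s\sigma^2$ in $L^2(\PP_{z_b})$ for every $s$. These are the hypotheses of the functional central limit theorem for martingale arrays \citep[Theorem~18.2]{billingsley}. We conclude by \eqref{eq:mart}.
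\end{proof}

\begin{lemma}
\label{lem:cramer}
(i) Under A\ref{a:uge}, for every closed interval $U$,
\[
\limsup_{k\to\infty} k^{-1}\log\sup_z\PP_z(S_k/k\in U)\le-\inf_UI .
\]
(ii) Under A\ref{a:rec}, for every $u\in\rset$ and $\eps>0$,
\[
\liminf_{k\to\infty} k^{-1}\log\inf_z\PP_z(|S_k/k-u|<\eps)\ge-I(u).
\]
\end{lemma}
\begin{proof}
Part (i) is Chernoff's bound at the point of $U$ closest to $0$.

For (ii), fix $N>k_0$ and put $V_j=\sum_{\ell=jN+k_0}^{(j+1)N}f(Z_\ell)$, so that $|S_{rN}-\sum_{j<r}V_j|\le rk_0F$. Let $\nu_N$ be the law of $V_0$ under $\PP_\pi$. Write $\Lambda_N$ for its cumulant generating function and $I_N$ for the Legendre transform of $\Lambda_N$. By A\ref{a:rec}, the law of $V_j$ given $\mathcal F_{jN}$ lies between $C_0^{-1}\nu_N$ and $C_0\nu_N$. The upper comparison gives $N\Lambda(\theta)\le\Lambda_N(\theta)+k_0F|\theta|+\log C_0$. By the minimax theorem,
\[
\min_{|v|\le k_0F}I_N(Nu+v)=\sup_\theta\{Nu\theta-k_0F|\theta|-\Lambda_N(\theta)\}\le NI(u)+\log C_0 .
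\]
Cram\'er's theorem for $\nu_N$ \citep[Theorem~2.2.3]{dz} and the lower comparison now give
\[
\liminf_{r\to\infty}\frac1r\log\inf_z\PP_z\Bigl(\Bigl|\frac1r\sum_{j<r}V_j-Nu\Bigr|<k_0F+1\Bigr)\ge-NI(u)-2\log C_0 .
\]
If $N\eps>2k_0F+2$, $r=\lfloor k/N\rfloor$ and $k$ is large, this event implies $|S_k/k-u|<\eps$. Divide by $N$ and let $N\to\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Adamczak(2015)]{adamczak}
Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20(72), 1--13.

\bibitem[Atchad\'e and Cattaneo(2014)]{atchade}
Atchad\'e, Y.~F. and M.~D. Cattaneo (2014). A martingale decomposition for quadratic forms of Markov chains (with applications). \emph{Stochastic Process. Appl.} 124, 646--677.

\bibitem[Augeri et~al.(2021)]{agh}
Augeri, F., A.~Guionnet, and J.~Husson (2021). Large deviations for the largest eigenvalue of sub-Gaussian matrices. \emph{Comm. Math. Phys.} 383, 997--1050.

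\bibitem[Billingsley(1999)]{billingsley}
Billingsley, P. (1999). \emph{Convergence of Probability Measures} (2nd ed.). Wiley.

\bibitem[Bryc and Dembo(1997)]{bryc}
Bryc, W. and A.~Dembo (1997). Large deviations for quadratic functionals of Gaussian processes. \emph{J. Theoret. Probab.} 10, 307--332.

\bibitem[Chen et~al.(2016)]{chen}
Chen, X., Q.-M. Shao, W.~B. Wu, and L.~Xu (2016). Self-normalized Cram\'er-type moderate deviations under dependence. \emph{Ann. Statist.} 44, 1593--1617.

\bibitem[Dembo and Zeitouni(1998)]{dz}
Dembo, A. and O.~Zeitouni (1998). \emph{Large Deviations Techniques and Applications} (2nd ed.). Springer.

\bibitem[Flegal and Jones(2010)]{flegal}
Flegal, J.~M. and G.~L. Jones (2010). Batch means and spectral variance estimators in Markov chain Monte Carlo. \emph{Ann. Statist.} 38, 1034--1070.

\bibitem[Friesecke and Wattis(1994)]{fw}
Friesecke, G. and J.~A.~D. Wattis (1994). Existence theorem for solitary waves on lattices. \emph{Comm. Math. Phys.} 161, 391--418.

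\bibitem[Guionnet and Husson(2020)]{gh}
Guionnet, A. and J.~Husson (2020). Large deviations for the largest eigenvalue of Rademacher matrices. \emph{Ann. Probab.} 48, 1436--1465.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Jones et~al.(2006)]{jones}
Jones, G.~L., M.~Haran, B.~S. Caffo, and R.~Neath (2006). Fixed-width output analysis for Markov chain Monte Carlo. \emph{J. Amer. Statist. Assoc.} 101, 1537--1547.

\bibitem[Meketon and Schmeiser(1984)]{meketon}
Meketon, M.~S. and B.~Schmeiser (1984). Overlapping batch means: something for nothing? In \emph{Proceedings of the 1984 Winter Simulation Conference}, pp.~227--230.

\bibitem[Moulines et~al.(2025)]{mns}
Moulines, E., A.~Naumov, and S.~Samsonov (2025). A note on concentration inequalities for the overlapped batch mean variance estimators for Markov chains. arXiv:2505.08456.

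\bibitem[Samson(2000)]{samson}
Samson, P.-M. (2000). Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes. \emph{Ann. Probab.} 28, 416--461.

\bibitem[Xiao and Wu(2012)]{xiao}
Xiao, H. and W.~B. Wu (2012). Covariance matrix estimation for stationary time series. \emph{Ann. Statist.} 40, 466--493.

\end{thebibliography}

\end{document}
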